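# The Order Threshold 2r + 1 for Composite Mean Tests under Factor Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract:** The composite Hotelling's T-square test adds bivariate statistics in order to benefit from strong correlation. We ask how much can be gained by adding arbitrary functions of $k$ variables. The setting is two normal samples with a common covariance matrix, a fixed and known number $r$ of strong factors, and mean differences of at most one standard error in each of $p$ coordinates. Let $\Delta$ be the squared distance of the standardized mean difference from the span of the loadings. If $k\le 2r$, every such sum has worst-case signal-to-noise ratio $O(\Delta/p)$, whatever the sample size. This is the order attained by ignoring correlation. For a fixed sample size $n\ge 3r+2$ and a fixed kernel built from t-statistics and sample correlations, we also prove that power can be trivial whenever $\Delta=o(p)$. For $k=2r+1$ and any $n\ge 2r+3$, we construct a scale-invariant test that is asymptotically normal as $p\to\infty$ and consistent when $\Delta/\sqrt p\to\infty$. No test has a better rate.

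**Keywords:** high dimension; composite Hotelling's T-square test; factor model; lower bound; local power

**2020 Mathematics Subject Classification:** 62H15, 62H25

## §1. Introduction

Consider two independent $p$-variate normal samples of sizes $n_1,n_2$, with means $\mu_1,\mu_2$ and a common covariance matrix. We wish to test
$$H_0:\mu_1=\mu_2\longleftrightarrow H_1:\mu_1\ne\mu_2$$
when $p$ may greatly exceed $n=n_1+n_2$.

The tests in [2–4] replace the inverse covariance matrix in Hotelling's statistic by a diagonal matrix. Li [1] retained some correlation information by adding Hotelling-type statistics over all pairs of variables. This composite Hotelling's T-square (CHT) test is intended for strongly correlated data. For a common correlation $\rho$, the efficiency calculation in [1] gives a gain of up to $1/(1-\rho)$. Thulin [5] averaged over larger random subsets, while Feng et al. [6] and Hu et al. [7] selected groups or pairs from the data.

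Strong correlation permits a much larger gain. Under a factor model, removing the factors reduces the detectable squared signal from order $p$ to order $\sqrt p$; see [8, 9] for tests based on principal components. The closest lower bound we know is due to Wang [10]. It concerns tests based on the residuals and one nonnegative quadratic form in the mean difference. For a fixed number of strong factors, these tests lose power once $p$ is of order $n^2$. Wang also showed that negative weights recover the known-covariance power when $n\to\infty$ and $n=o(p)$. The weights in that work may depend on all the variables, so it does not say what a sum over small subsets can do.

We show that, with $r$ strong factors, the answer changes abruptly at subsets of size $2r+1$. Up to size $2r$, no choice of summands improves the worst-case signal-to-noise ratio of the diagonal test by more than a constant factor (Theorem 3). The summands may be nonlinear, signed, different for each subset, and dependent on $n$ and $p$. Theorem 4 gives a corresponding bound on power for a smaller class at fixed $n$. At size $2r+1$, an explicit statistic attains the rate that is optimal among all tests (Theorems 6 and 7). Thus, even with one factor, pairs do not suffice and triples do.

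Sums of functions of few coordinates are studied in [11, 12] as functions of low coordinate degree. The null distribution in [12] is a known product measure. Our obstruction comes from the unknown loadings, since pairs suffice when the loadings are known. The number $2r+1$ is familiar from the identification condition of Anderson and Rubin [13]. Our determinants are modelled on the off-diagonal minors of factor analysis [14], and a count of paired variables related to ours appears in [15, Example 8].

We close this section with notation. Put $m=n-2$, $N=m+1$ and $q=r+1$. Coordinate vectors are written $e_j$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The positive constants $c,C$ depend only on $r$ and $\varepsilon$ of Assumption 1, and may change between occurrences. All proofs are in the Appendix.

## §2. Composite Statistics of Order k

We take all variances equal to one. Knowing the variances only strengthens our lower bounds, and our test will be scale invariant. Put $\delta=\sqrt{n_1n_2/n}\,(\mu_1-\mu_2)$.

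After the grand mean is removed, the data form an $N\times p$ matrix $X$ with independent rows numbered $0,\dots,m$. Row $0$ is the scaled difference of the sample means and has law $\mathrm N(\delta,R)$. The other rows are residual contrasts with law $\mathrm N(0,R)$.

**Assumption 1** The integer $r\ge1$ and the number $\varepsilon\in(0,1/q)$ are fixed. The correlation matrix is $R=LL^\top+\Psi$, where $L$ is $p\times r$, $\Psi=\mathrm{diag}(\psi_j)$, and
$$\min_j\psi_j\ge\varepsilon,\qquad L^\top L\succeq\varepsilon pI_r,\qquad \max_j|\delta_j|\le1 .$$

Taking traces shows that no such $R$ exists for $\varepsilon>1/q$. Under Assumption 1 the correlations are bounded away from $\pm1$ and $\mathrm{tr}(R^2)\ge\varepsilon^2p^2$. This is the strongly correlated regime of [1], whose equicorrelation example has $r=1$. We may write
$$X=e_0\delta^\top+FL^\top+Z\Psi^{1/2},\tag{1}$$
where $F$ ($N\times r$) and $Z$ ($N\times p$) are independent standard normal matrices. Given $F$, the columns of $X$ are independent. We measure the signal by
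$$\Delta(\delta,L)=\min_{f\in\mathbb R^r}\|\delta-Lf\|^2 .$$

Let $X_S$ consist of the columns indexed by $S$. A *composite statistic of order $k$* is a sum
$$U=\sum_{|S|=k}g_S(X_S).$$
The kernels $g_S$ are arbitrary, except that for given $n,p$ their second moments must be bounded over the parameters allowed by Assumption 1. A statistic of order $k$ also has every higher order up to $p$. The sum of squared t-statistics has order one when $m\ge5$, and the CHT statistic has order two when $m\ge6$.

As in the local power analysis of [1], we compare statistics by
$$\mathrm{SNR}(U;\delta,L)=\frac{\mathsf E_{\delta,L}U-\mathsf E_{0,L}U}{\mathrm{sd}_{0,L}(U)},$$
with $0/0=0$. We do not assume a normal limit. The best worst-case value at order $k$ is
$$\mathcal E_k(t)=\sup_{U\text{ of order }k}\ \inf_{\Delta(\delta,L)\ge t}\mathrm{SNR}(U;\delta,L),$$
where $(\delta,L)$ is subject to Assumption 1.

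## §3. The Order Threshold

### 3.1 Signal-to-Noise Ratio for k ≤ 2r

If $L$ were known, the squared distance of row $0$ from the span of $L$ would have order two and SNR at least $\Delta/\sqrt{2p}$. A lower bound must therefore use several loading matrices. We construct a family in which a signal, viewed through any $2r$ variables, is exactly a shift of the factors in some member of the same family.

For a positive probability vector $\pi\in\mathbb R^q$, let
$$Q(\pi)=q^{-1}\{\mathrm{diag}(1/\pi_1,\dots,1/\pi_q)-\mathbf 1\mathbf 1^\top\}.$$
By the Cauchy–Schwarz inequality, $Q(\pi)$ is positive semidefinite with null space spanned by $\pi$. Its off-diagonal entries do not depend on $\pi$. Write $Q(\pi)=\Lambda(\pi)\Lambda(\pi)^\top$ with $\Lambda(\pi)$ of size $q\times r$.

In the *block model* $(\pi,w)$, the variables form $q$ blocks of sizes $p_a=pw_a+O(1)$. Every variable in block $a$ has row $a$ of $\Lambda(\pi)$ as its loadings. We restrict $\pi$ to the polytope
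$$K=\Big\{\pi:\ \sum_a\pi_a=1,\ \ \sum_{a\in A}\pi_a\le\beta(|A|)\text{ for all }A\Big\},\qquad \beta(j)=\frac jq+\gamma j(q-j).$$
On $K$ we have $|\pi_a-1/q|\le\gamma r$. At the uniform vector, $Q=I-\mathbf 1\mathbf 1^\top/q$, so equal blocks give $\psi_j=1/q$ and $L^\top L=(p/q)I_r$. Since $\varepsilon<1/q$, we can fix $\gamma\in(0,q^{-2})$ and a neighbourhood $\mathcal W$ of the uniform vector with the following property. For $\pi\in K$, $w\in\mathcal W$ and $p\ge C$, the loadings satisfy Assumption 1, every $p_a$ is at least $p/(2q)$, and the nonzero eigenvalues of $Q(\pi)$ are at least $1/2$.

**Lemma 2** For each $\pi\in K$ there is $v\in[-q,q]^q$ with $\pi^\top v=\gamma$ and the following property. For all nonnegative integers $\nu_1,\dots,\nu_q$ with sum at most $2r$, there are $\pi^*\in K$ and $f\in\mathbb R^r$, with $\|f\|\le C$, such that
$$Q(\pi^*)_{aa}=Q(\pi)_{aa}\ \text{ if }\nu_a\ge2,\qquad \{\Lambda(\pi^*)f\}_a=v_a\ \text{ if }\nu_a\ge1 .$$

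It is essential that $\pi^*$ stays in $K$ even when $\pi$ is on the boundary. This lets us apply the lemma at a member of the family where the null variance of a given statistic is nearly largest.

**Theorem 3** If $k\le2r$, $p\ge C$ and $0<t\le cp$, then for every sample size
$$\mathcal E_k(t)\le Ct/p .$$
The bound remains valid if each $g_S$ may also depend on the true correlation matrix of the variables in $S$.

### 3.2 Power for k ≤ 2r

A small mean shift does not by itself imply low power. We now bound power directly for kernels that depend only on the t-statistics and pooled sample correlations of their $k$ variables. Equivalently, these kernels are invariant under positive rescaling of each column and under orthogonal transformations of rows $1,\dots,m$. We call them *invariant*. Hotelling's statistic and every function of its p-value are invariant, as is the CHT kernel when $n_1=n_2$.

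**Theorem 4** Fix $m\ge3r$ and $k\le2r$. Let $g$ be an invariant kernel, symmetric in its $k$ columns and not depending on $p$. Assume that $g$ has finite positive variance at a standard normal matrix, and put $U=\binom pk^{-1}\sum_Sg(X_S)$.

Along an infinite sequence of dimensions there are pairs $(u_p,L_p)$ satisfying Assumption 1, with $L_p^\top u_p=0$ and $\|u_p\|^2\ge p/8$, such that for every sequence $\tau_p\to0$,
$$\sup_x\big|\mathsf P_{\tau_pu_p,L_p}(U\le x)-\mathsf P_{0,L_p}(U\le x)\big|\to0 .$$

Suppose a test rejects when $U$ leaves a nonrandom interval, which may depend on $p$ and $L_p$. Its power then exceeds its size by $o(1)$, although $\Delta$ may be any sequence that is $o(p)$.

### 3.3 A Test of Order 2r + 1

Let $k=2r+1$ and $m\ge k$. Put $J_1=\{1,\dots,r\}$ and $J_2=\{r+1,\dots,2r\}$. Write $X[J,B]$ for the submatrix with rows $J$ and columns $B$, and $X[iJ,A]$ when row $i$ precedes the rows $J$. For disjoint sets $A,B$ of sizes $r+1$ and $r$, define
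$$b_A(X)=\det X[0J_1,A]\det X[0J_2,A]-\det X[kJ_1,A]\det X[kJ_2,A],$$
$$h_{A,B}(X)=b_A(X)\det X[J_1,B]\det X[J_2,B].$$

Let $\tilde X$ be $X$ with each column rescaled to squared length $N$. Let $O$ be a uniformly distributed orthogonal transformation of rows $1,\dots,m$. Define $g_S$ as the average of $h_{A,B}(O\tilde X)$ over $O$ and over the partitions $S=A\cup B$. This kernel is bounded, symmetric and invariant.

Let $U^*$ be the average of all the $g_S$, and let $U_j$ be their average over the sets containing $j$. The test statistic is
$$T^*=\frac{pU^*}{k\,(\sum_jU_j^2)^{1/2}} .$$
The polynomial $h_{A,B}$ is harmonic in every column. This is why rescaling the columns causes no null bias, even at fixed $n$.

**Lemma 5** Under Assumption 1, $\mathsf Eg_S^4\le C$, and $\mathsf E(g_S\mid F)=0$ when $\delta=0$. For $p\ge C$,
$$\mathsf E(U^*\mid F)\ge c\,\eta_m(F)\,\Delta(\delta,L)/p,$$
where $\eta_m(F)>0$ almost surely and the family $\{1/\eta_m(F):m\ge k\}$ is tight.

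**Theorem 6** Suppose Assumption 1 holds, $p\to\infty$, and $m\ge2r+1$ varies arbitrarily with $p$. Under $H_0$,
$$T^*\xrightarrow{\ \mathrm d\ }\mathrm N(0,1).$$
If $\Delta(\delta,L)/\sqrt p\to\infty$, then $T^*$ and $\sqrt p\,U^*$ both tend to infinity in probability.

We therefore reject when $T^*$ exceeds the upper $\alpha$ quantile of the standard normal law. The proof also gives $\mathrm{sd}_{0,L}(U^*)\le C/\sqrt p$. Hence the rule $U^*>C/\sqrt{\alpha p}$ has level $\alpha$ and is consistent against the same alternatives. In particular, Theorem 4 is false for $k=2r+1$.

### 3.4 Optimal Rates

**Theorem 7** Let $m\ge\max(5,2r+1)$, $p\ge C$ and $0<t\le\sqrt p$. Up to constants depending only on $r$ and $\varepsilon$,
$$\mathcal E_k(t)\asymp\begin{cases}t/p,&1\le k\le2r,\\ t/\sqrt p,&2r+1\le k\le p.\end{cases}$$
Moreover, every level-$\alpha$ test has power at most $\alpha+Ct/\sqrt p$ at some $(\delta,L)$ satisfying Assumption 1 with $\Delta(\delta,L)\ge t$.

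## §4. An Example and the Scope of the Results

Take $r=1$. There are two blocks, whose loadings have product $-1/2$. A pair from one block sees a block-constant signal as a shift of the factor. A pair from different blocks identifies the product of its loadings but not their ratio, and a suitable ratio again turns the signal of Lemma 2 into a factor shift. A third variable $l$ removes this ambiguity, because $\delta_iR_{jl}-\delta_jR_{il}$ vanishes whenever $\delta$ is proportional to $L$. The conditional mean of $g_S$ is a positive multiple of the sum of the squares of these differences within $S$.

Our lower bounds are worst-case statements. They allow the constant-factor gains found in [1], and larger gains at particular correlation matrices. They do not cover subsets or weights selected using all the variables, as in [6, 7]. The test $T^*$ requires $r$ to be known. We claim its rate only, and have not studied its finite-sample accuracy.

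Invariance cannot be dropped from Theorem 4. The average of $b_A(\tilde X)$ over $A$ has order $r+1$. By the calculation in the proof of Lemma 5, its conditional mean is $\det F_{J_1}\det F_{J_2}$ times a nonnegative quantity, which is zero under $H_0$ and at least of order $\Delta/p$ in general. Here $F_J$ consists of the rows $J$ of $F$. Its conditional variance is $O(1/p)$. A two-sided test therefore detects $\Delta\gg\sqrt p$. This is consistent with Theorem 3, because the sign of the shift is random.

## Appendix: Proofs

**Proof of Lemma 2** Assign distinct ranks $s_a\in\{1,\dots,q\}$ so that $s_a>s_b$ implies $\pi_a\ge\pi_b$. Put $v_a=s_a-\pi^\top s+\gamma$. Then $|v_a|\le q$ and $\pi^\top v=\gamma$.

The range of $\Lambda(\pi^*)$ is the orthogonal complement of $\pi^*$, and its singular values are bounded below on $K$. To obtain $f$, it is thus enough to find a bounded vector orthogonal to $\pi^*$ that agrees with $v$ wherever $\nu_a\ge1$.

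If some $\nu_a=0$, take $\pi^*=\pi$ and the vector $v-(\gamma/\pi_a)e_a$.

Otherwise at least two of the $\nu_a$ equal one, since $\sum\nu_a\le2q-2$. Call these indices $a,b$, with $s_a>s_b$, and put
$$\pi^*=\pi-\frac{\gamma}{s_a-s_b}(e_a-e_b).$$
Then $\pi^{*\top}v=0$, and only the diagonal entries $a,b$ of $Q$ change.

It remains to show that $\pi^*\in K$. Write $\pi(A)=\sum_{i\in A}\pi_i$. This sum increases only if $b\in A$ and $a\notin A$, and then by at most $\gamma$. For such $A$, the inequality $\pi_a\ge\pi_b$ gives
$$2\pi(A)\le\pi(A\cup\{a\})+\pi(A\setminus\{b\})\le\beta(|A|+1)+\beta(|A|-1)=2\beta(|A|)-2\gamma .$$
Hence $\pi^*(A)\le\beta(|A|)$. □

**Proof of Theorem 3** Suppose $U$ has SNR at least $s>0$ whenever $\Delta\ge t$. The parameter set is invariant under permutations of the variables. Mean shifts are linear in $U$ and standard deviations are subadditive. So the average of $U$ over all permutations also has SNR at least $s$. We may therefore assume $U=\binom pk^{-1}\sum_Sg(X_S)$ with $g$ symmetric.

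*Step 1: choice of the model.* The *pattern* of $S$ is the vector $\nu$ of its block counts. In the null block model $(\pi,w)$, let
$$\theta_\nu(F;\pi)=\mathsf E\{g(X_S)\mid F\}$$
for a set $S$ of pattern $\nu$. This function does not depend on $w$. We have
$$\mathsf E(U\mid F)=\sum_\nu H_\nu(w)\,\theta_\nu(F;\pi),\tag{2}$$
where the hypergeometric probabilities $H_\nu(w)$ tend to $k!\prod_aw_a^{\nu_a}/\nu_a!$ as $p\to\infty$.

These limits are linearly independent functions on $\mathcal W$. Choose a finite set $\mathcal W_0\subset\mathcal W$ on which their values form an invertible square matrix. For $p\ge C$, the matrix $(H_\nu(w))_{w\in\mathcal W_0,\nu}$ has an inverse bounded by $C$. Inverting (2) for each fixed $\pi$ gives
$$V:=\sup_{\pi\in K}\max_\nu\mathrm{sd}\{\theta_\nu(F;\pi)\}\le C\sup_{\pi\in K}\max_{w\in\mathcal W_0}\mathrm{sd}_{\pi,w}(U).$$
The right side is finite. We can thus fix a block model $(\pi,w)$, with loadings $L$, such that
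$$V\le C\,\mathrm{sd}_{0,L}(U).\tag{3}$$

*Step 2: choice of the signal.* Take $v$ from Lemma 2 for this $\pi$. Let $\delta$ equal $\tau v_a$ on block $a$, where $\tau^2=2qt/(\gamma^2p)$. If $t\le cp$, then $\tau q\le1$, so Assumption 1 holds. Also
$$\Delta(\pm\delta,L)\ge\frac p{2q}\,\tau^2\frac{(\pi^\top v)^2}{\|\pi\|^2}\ge t .$$

*Step 3: the mean shift.* Fix $S$ of pattern $\nu$, and take $\pi^*,f$ from Lemma 2. The variables in $S$ have the same correlation matrix under $\pi$ and $\pi^*$, because $Q_{aa}$ enters that matrix only when $\nu_a\ge2$. Under $\pm\delta$, the law of $X_S$ is therefore obtained from the null model $\pi^*$ by adding $\pm\tau f^\top$ to row $0$ of $F$. Denoting that row by $F_0$, we get
$$\tfrac12(\mathsf E_{\delta,L}+\mathsf E_{-\delta,L})g(X_S)-\mathsf E_{0,L}g(X_S)=\mathsf{Cov}\{\theta_\nu(F;\pi^*),\ e^{-\tau^2\|f\|^2/2}\cosh(\tau F_0f)\}.$$
The second variable in this covariance has variance $\cosh(\tau^2\|f\|^2)-1\le C\tau^4$. So the covariance is at most $C\tau^2V$.

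Average over $S$ and use (3). One of $\delta$ and $-\delta$ has SNR at most $C\tau^2$, and hence $s\le Ct/p$.

The comparison in Step 3 preserves the correlation matrix of $S$. The same proof therefore applies when the kernels depend on that matrix. □

We prepare the proof of Theorem 4. An invariant kernel is a function of the directions of its columns. Under any nondegenerate normal law these directions have a bounded density, which is continuous in the parameters in the supremum norm. Consequently $g$ is square integrable under every such law, and its expectation is continuous in the parameters and analytic in the mean. The same holds for $g(x,\cdot)$ for almost every value $x$ of some of the columns. Approximation by continuous functions of the directions also shows that $M\mapsto g(M+Z)$ is continuous in $L^2$.

Subtract a constant so that $\mathsf Eg(Z)=0$. For $0\le\ell\le k$, $x\in\mathbb R^{N\times\ell}$, $M\in\mathbb R^{N\times q}$ and $\mathbf a\in\{1,\dots,q\}^{k-\ell}$, put
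$$G_\ell(x;M,\mathbf a)=\mathsf E\,g(x,M_{\mathbf a}+Z).$$
Here $M_{\mathbf a}$ lists the columns $a_1,\dots,a_{k-\ell}$ of $M$, and $Z$ is standard normal of the same size. Say that *level $\ell$ vanishes* if $G_\ell(\cdot\,;M,\mathbf a)=0$ almost everywhere, for every $\mathbf a$ and every $M$ of rank at most $r$.

**Lemma 8** Assume the conditions of Theorem 4, and suppose level $\ell<k$ vanishes. Then $G_\ell(\cdot\,;M,\mathbf a)=0$ almost everywhere whenever rows $1,\dots,m$ of $M$ have rank at most $r$, whatever row $0$ may be.

**Proof** By continuity in $M$, almost every $x$ satisfies $G_\ell(x;M,\mathbf a)=0$ simultaneously for all $M$ of rank at most $r$. Fix such an $x$.

If some index is absent from $\mathbf a$, replace that column of $M$ by zero. This makes the rank at most $r$ and proves the claim. Otherwise, let $A_1$ be the set of indices occurring exactly once in $\mathbf a$. Since $k-\ell\ge2q-|A_1|$, we have
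$$|A_1|\ge\ell+2.\tag{4}$$

Change the orthonormal basis of rows $1,\dots,m$ so that $x$ is zero outside rows $0,\dots,\ell$. Call these the upper rows, and the other $m-\ell\ge r$ rows the lower rows. Then $g(x,\cdot)$ is invariant under orthogonal transformations of the lower rows.

Let $\Lambda$ be a $q\times r$ matrix with all $r\times r$ minors nonzero, let $\Gamma\succ0$, and put $Q=\Lambda\Gamma\Lambda^\top$. The null space of $Q$ is spanned by a vector $y_0$ with no zero entry. For $\Theta\in\mathbb R^{(\ell+1)\times q}$, define $H(\Theta)=\mathsf Eg(x,Y)$. Here $Y$ has independent normal rows with covariance $(Q_{a_ia_j})+I$, its upper rows have mean $\Theta_{\mathbf a}$, and its lower rows have mean zero.

*We first show that $H\equiv0$.* By (4), the space $\{y:(Qy)_b=0\text{ for }b\notin A_1\}$ has a subspace $\mathcal Y$ of dimension $\ell+2$ containing $y_0$. Choose $\Theta_0$ whose null space within $\mathcal Y$ is spanned by $y_0$. Every $\Theta$ near $\Theta_0$ has a null vector $y\in\mathcal Y$ near $y_0$. Put
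$$Q^*=Q-\mathrm{diag}\{(Qy)_b/y_b\}.$$
This matrix is close to $Q$ and annihilates $y$. It is therefore positive semidefinite of rank $r$, and its range $y^\perp$ contains the rows of $\Theta$.

The matrices $Q^*$ and $Q$ differ only at diagonal entries in $A_1$. Hence $(Q_{a_ia_j})+I=(Q^*_{a_ia_j})+D$, where $D$ is diagonal and positive and $D_{ii}$ depends only on $a_i$. Thus $Y$ has the law of $M^*_{\mathbf a}+ZD^{1/2}$, where $M^*$ is independent of $Z$ and has all its rows in $y^\perp$. Rescale the columns by $D^{-1/2}$ and condition on $M^*$. Since level $\ell$ vanishes, $H(\Theta)=0$. By analyticity, $H\equiv0$.

*We now remove the averaging over factors.* Let $F_1,F_2$ have independent $\mathrm N(0,\Gamma)$ rows. For every $\Xi\in\mathbb R^{(\ell+1)\times r}$,
$$0=H(\Theta+\Xi\Lambda^\top)=\mathsf E\,G_\ell\left(x;\begin{pmatrix}\Theta+(\Xi+F_1)\Lambda^\top\\F_2\Lambda^\top\end{pmatrix},\mathbf a\right).$$
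By completeness of the normal location family, and continuity, the expectation remains zero when $\Xi+F_1$ is replaced by $0$. The integrand then depends on $F_2$ only through the Wishart matrix $F_2^\top F_2$, which is complete as $\Gamma$ varies. So the integrand is zero for almost every $F_2$, and by continuity for every $F_2$.

Finally, $\Theta$ is arbitrary, and the matrices $F_2\Lambda^\top$ are dense among those of rank at most $r$. □

**Proof of Theorem 4** Use $q$ blocks with proportions $w$, and with loadings and signal constant on each block. After dividing column $j$ by $\sqrt{\psi_j}$, a column in block $a$ is a standard normal vector plus column $a$ of
$$M(v)=e_0v^\top+F\Lambda^\top .$$
Here $\Lambda$ and $v$ are the rescaled block loadings and signal.

Restrict $(w,\Lambda)$ to a small open neighbourhood of its value in the block model with uniform $\pi$ and $w$. The conditions on $L$ in Assumption 1 hold there. Let $u_p$ be half the projection of $\mathbf 1$ onto the orthogonal complement of the span of $L$. This vector is constant on blocks, with entries close to $1/2$, so it has the stated properties. The alternatives $\tau_pu_p$ correspond to $v\to0$.

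*Step 1: choice of $(w,\Lambda)$.* Level $k$ does not vanish, since $g\ne0$. Let $d$ be the least level that does not vanish, and put
$$\phi(x;M,w)=\sum_{\mathbf a}w_{a_1}\cdots w_{a_{k-d}}\,G_d(x;M,\mathbf a).$$
The function $G_d$ is symmetric in $\mathbf a$, and distinct monomials of equal degree are linearly independent on the simplex. So for some bounded, compactly supported $\zeta$, the analytic function
$$(w,\Lambda,F)\mapsto\int\zeta(x)\,\phi(x;F\Lambda^\top,w)\,\mathrm dx$$
is not identically zero. When $d=0$ the integral is omitted. Choose $(w,\Lambda)$ in our neighbourhood, with $w$ rational, so that this is a nonzero function of $F$. Then $\phi(\cdot\,;F\Lambda^\top,w)\ne0$ for almost every $F$. Let $p$ run through multiples of the common denominator of $w$.

*Step 2: the two laws are close.* Condition on $F$. Construct the statistics $U_v$ and $U_0$ from the same $Z$, and let $D_S$ be the difference of their kernels on $S$. Rows $1,\dots,m$ of $M(v)$ have rank at most $r$. By Lemma 8, the conditional expectation of $D_S$ given fewer than $d$ columns of $Z$ is zero. Thus $\mathsf E(D_SD_{S'}\mid F)=0$ when $|S\cap S'|<d$.

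The remaining pairs form a fraction $O(p^{-d})$ of all pairs. Also $\max_S\mathsf E(D_S^2\mid F)\to0$, by $L^2$ continuity and because there are finitely many patterns. Hence
$$p^{d/2}(U_v-U_0)\to0\quad\text{in probability}.\tag{5}$$

*Step 3: the null limit has no atoms.* If $d=0$, then $U_0\to\phi(F\Lambda^\top,w)$ in probability. This analytic function of $F$ is zero at $F=0$ but is not identically zero. Its law therefore has no atoms.

If $d\ge1$, the Hoeffding decomposition given $F$ yields
$$U_0=\binom kd\binom pd^{-1}\sum_{|B|=d}\phi(X_B;F\Lambda^\top,w)+o_P(p^{-d/2}),$$
with orthogonal, completely degenerate summands. Divide the columns into groups of a fixed size, each with block proportions $w$. The groups are i.i.d. given $F$. The $O(p^{d-1})$ sets $B$ that meet some group twice contribute $o_P(p^{-d/2})$. Up to a factor with a positive limit, the rest is a completely degenerate U-statistic of order $d$ in the groups, with a nonzero square-integrable kernel.

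Such a statistic, multiplied by $p^{d/2}$, converges in law to a nonzero element of the $d$th Wiener chaos [17, Theorem 12.10]. Every such element has a density [18]. Integrating over $F$ shows that $p^{d/2}U_0$ has an atomless limit law.

By (5), $p^{d/2}U_v$ has the same limit. Convergence to a continuous distribution function is uniform, which proves the theorem. □

**Proof of Lemma 5** *Moments.* Given $X$, rows $1,\dots,m$ of a column of $O\tilde X$ form a uniformly oriented vector in $\mathbb R^m$ of squared length at most $2m$. The entry in row $0$ has square at most $\min(N,NX_{0j}^2/\chi_m^2)$, where $X_{0j}\sim\mathrm N(\delta_j,1)$ is independent of $\chi^2_m$. So the entries of $O\tilde X$ have moments of every fixed order bounded uniformly in $m$. Hölder's inequality gives $\mathsf Eg_S^4\le C$.

*Harmonicity.* The polynomial $h_{A,B}$ is a quadratic form in each column $j\in A\cup B$. For $j\in B$ it is a product of linear forms in disjoint sets of entries, so its Laplacian is zero. For $j\in A$, both products in $b_A$ have Laplacian
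$$2\det X[J_1,A\setminus\{j\}]\det X[J_2,A\setminus\{j\}],$$
and these cancel. Composition with $O$ preserves harmonicity.

*Effect of rescaling.* If $H$ is a harmonic quadratic form and $x\sim\mathrm N(a,\psi I_N)$, completing the square gives
$$\mathsf E\{H(x)e^{-s\|x\|^2}\}=H(a)(1+2s\psi)^{-N/2-2}\exp\{-s\|a\|^2/(1+2s\psi)\}.$$
The multiplier of $H(a)$ is the Laplace transform of a scaled noncentral chi-square variable $Y$ with mean $\psi(N+4)+\|a\|^2$. Integrating over $s>0$ and using Jensen's inequality,
$$\mathsf E\,\frac{NH(x)}{\|x\|^2}=\omega H(a),\qquad \omega=\mathsf E\frac NY\ge\frac N{\psi(N+4)+\|a\|^2}.$$
Given $F$, apply this to one column at a time, with mean matrix $M=e_0\delta^\top+FL^\top$. We obtain
$$\mathsf E\{h_{A,B}(O\tilde X)\mid F,O\}=h_{A,B}(OM)\prod_{j\in A\cup B}\omega_j,\qquad \omega_j\ge\omega_*:=\frac N{N+6+2\|F\|^2}.$$

*The determinants.* Let $L_A$ denote the rows $A$ of $L$. The matrices $M[kJ_i,A]$ have rank at most $r$, while
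$$\det M[0J_i,A]=\det F_{J_i}\det(\delta_A,L_A),\qquad \det M[J_i,B]=\det F_{J_i}\det L_B .$$
Therefore
$$\mathsf E_O\,h_{A,B}(OM)=\kappa(F)(\det L_B)^2\{\det(\delta_A,L_A)\}^2,$$
where $\kappa(F)=\mathsf E_O[\{\det(OF)_{J_1}\det(OF)_{J_2}\}^2]$. This expression is nonnegative, and it is zero when $\delta=0$.

By the Cauchy–Binet formula,
$$\sum_{B:\,B\cap A=\emptyset}(\det L_B)^2=\det(L^\top L-L_A^\top L_A)\ge(\varepsilon p-q)^r,$$
$$\sum_A\{\det(\delta_A,L_A)\}^2=\det(L^\top L)\,\Delta\ge(\varepsilon p)^r\Delta .$$
There are at most $p^{2r+1}$ pairs $(A,B)$. The stated bound follows with $\eta_m=\kappa\,\omega_*^k$.

*Tightness.* Let $W$ be the $r\times r$ Gram matrix formed from rows $1,\dots,m$ of $F$. The polar decomposition shows that $\kappa(F)$ is a multiple of $(\det W)^2$, with a coefficient depending only on $m$ and $r$. Since $\mathsf E\kappa=(r!)^2$,
$$\kappa(F)=(r!)^2(\det W)^2/\mathsf E\{(\det W)^2\}.$$
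Now $\det W$ is distributed as a product of independent variables $\chi^2_m,\dots,\chi^2_{m-r+1}$, and $\mathsf E\|F\|^2=Nr$. So $1/\kappa$ and $1/\omega_*$ are tight over $m\ge k$. □

**Proof of Theorem 6** Kernels on disjoint sets are independent given $F$. Lemma 5 therefore gives
$$\mathsf E\,\mathsf{Var}(U^*\mid F)\le C/p,\qquad \mathsf E\Big(p^{-1}\sum_jU_j^2\Big)\le C.\tag{6}$$
Hence $\sqrt p\,U^*\ge c\eta_m\Delta/\sqrt p-O_P(1)$, which with (6) proves the assertions under the alternative. Under $H_0$ the conditional mean is zero, so $\mathsf{Var}(U^*)\le C/p$.

Now assume $H_0$, and put $\xi_j=\mathsf E(U_j\mid F,X_j)$. Given $F$, these variables are independent and centred. The remainders $g_S-\sum_{j\in S}\mathsf E(g_S\mid F,X_j)$ are orthogonal unless their sets share at least two indices. Also, kernels whose sets share only $j$ are independent given $F$ and $X_j$. Counting pairs of sets gives
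$$\mathsf E\Big(U^*-\frac kp\sum_j\xi_j\Big)^2\le\frac C{p^2},\qquad \mathsf E(U_j-\xi_j)^2\le\frac Cp.\tag{7}$$
Let $\sigma^2=p^{-1}\sum_j\mathsf E(\xi_j^2\mid F)$. By (7) and the fourth-moment bound, $p^{-1}\sum_jU_j^2-\sigma^2\to0$ in probability.

To bound $\sigma$ from below, consider the signal $\delta=e_j$. It has $\Delta\ge1-1/(\varepsilon p)\ge1/2$, and it changes only the conditional law of column $j$. Regarding $\xi_j$ as a fixed function of $(F,X_j)$, Lemma 5 gives
$$\frac kp\,\mathsf E_{e_j,L}(\xi_j\mid F)=\mathsf E_{e_j,L}(U^*\mid F)\ge\frac{c\eta_m}p .$$
The chi-square divergence between the two conditional laws of column $j$ is $e^{1/\psi_j}-1\le C$. By the Cauchy–Schwarz inequality, $\mathsf E_{0,L}(\xi_j^2\mid F)\ge c\eta_m^2$. Thus $1/\sigma=O_P(1)$.

Lyapunov's theorem, applied given $F$, now shows that $\sum_j\xi_j/(\sigma\sqrt p)$ is asymptotically standard normal. Together with (7), this gives the limit of $T^*$. □

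**Proof of Theorem 7** For $k\le2r$, the upper bound is Theorem 3. For the lower bound, use the sum of squared t-statistics. Its mean shift is $m\|\delta\|^2/(m-2)\ge\Delta$, and its null standard deviation is at most $Cp$ when $m\ge5$.

For $k\ge2r+1$, tightness of $1/\eta_m$ implies $\mathsf E\eta_m\ge c$. Lemma 5 and (6) then give $\mathrm{SNR}(U^*;\delta,L)\ge c\Delta/\sqrt p$.

The remaining bounds use the classical random-sign prior [16]. Fix $L$, and let the $\delta_j$ be independent and uniform on $\{\pm\tau\}$, with $\tau^2=2t/p$. The projection of $\delta$ on the span of $L$ has expected squared length $r\tau^2$. So the event $\{\Delta\ge t\}$ has probability at least $1-2r/p\ge1/2$, and it is invariant under $\delta\mapsto-\delta$. Condition the prior on this event.

Let $\delta,\delta'$ be independent draws from the unconditioned prior. The chi-square divergence of the conditioned mixture from the null law is at most
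$$4\,\mathsf E\{\cosh(\delta^\top R^{-1}\delta')-1\}\le4\big\{e^{p\tau^4/(2\varepsilon^2)}-1\big\}\le Ct^2/p .$$
Here we used $\cosh x\le e^{x^2/2}$, $R\succeq\varepsilon I$ and $t\le\sqrt p$. By the Cauchy–Schwarz inequality, the prior average of the SNR of any statistic is at most $Ct/\sqrt p$. The same bound holds for the average power of any test minus its size. □
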